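# Limits of Rank-based Greedy Nearest Neighbor Search in Hyperbolic Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based nearest neighbor search (NNS) is easy to transfer to hyperbolic space, because a graph can be built from the ranks of neighbors alone. For $n$ uniform points in a $d$-dimensional hyperbolic ball, such graphs are known to be efficient when the radius $R$ is below $R_*=\log n/(d-1)$. In this paper, we determine what happens above this radius, assuming $2\le d\ll\sqrt{\log n/\log\log n}$ and $R-R_*\gg\log\log n$. We consider all graphs in which an element links to its $\log^2 n$ nearest neighbors and, independently, to each further neighbor with a probability that does not increase with the rank. We prove that the smallest degree at which greedy search on such a graph succeeds is
$$\exp\Big(\Theta\big(\min\{(d-1)(R-R_*),\ \sqrt{\log n\log\log n}\}\big)\Big).$$
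The optimal query time has the same form. Hence, in these dimensions, the known restriction on the radius is nearly optimal, even if rank-based long edges are allowed. The classical inverse-rank rule for long edges can be far from optimal: for fixed $d$ and $R\ge(1+\varepsilon)R_*$, it needs polynomial degree.

## 1 Introduction

A graph-based NNS algorithm connects the elements of a dataset by edges and answers a query $q$ by walking towards it. Two standard ingredients are edges to the $k$ nearest neighbors and random long edges, which reach the $j$-th neighbor with probability proportional to $1/j$. Both depend only on ranks, so they make sense in any metric space.

Prokhorenkova et al. (2022) analyze greedy search for uniform data in a hyperbolic ball of radius $R$. Put $R_*=\log n/(d-1)$. If $\log\log n\ll d\ll\log n$ and $R\le R_*-\frac12\log d-\omega(1)$, they show that the $k$-NN graph with $k=[M^d]$ finds the exact nearest neighbor for every constant $M>\sqrt2$. Their time bound improves with $R$ and is about $M^d\log n$ at the end of this range. They observe experimentally that larger radii hurt, and they ask whether the restriction on $R$ can be relaxed.

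In this paper, we show that there is very little room to relax it. For $d\ll\sqrt{\log n/\log\log n}$, degree $M^d$ fails for every constant $M$ as soon as $R-R_*\gg\log\log n$. The lower bound holds for the $k$-NN graph with $k\ge\log^2n$, augmented by independent long edges with *any* non-increasing distribution over ranks. For this class, we also prove an upper bound that matches up to a constant in the exponent. The optimal degree first grows exponentially with the radius and then saturates at $\exp(\Theta(\sqrt{\log n\log\log n}))$, independently of the dimension.

The obstruction comes from elements lying unusually deep in the ball. Such an element is close to many queries, so greedy search is attracted to it. However, its own neighbors are ranked almost as if it were on the boundary, so they tend to be farther from the query, and the search stops. The main technical difficulty is that ranks depend on the whole dataset and the search is adaptive. We handle this with a coupling under which an inserted element changes no adjacency list except those that it enters.

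## 2 Preliminaries

**Long edges.** Kleinberg (2000) showed that suitably distributed long edges make greedy routing on a lattice polylogarithmic. Liben-Nowell et al. (2005) introduced the inverse-rank form of this rule. Kumar et al. (2006) proved guarantees for it under arbitrary population densities in spaces of low doubling dimension. Prokhorenkova & Shekhovtsov (2020) adapted Kleinberg's argument to NNS on the sphere and proposed sampling long edges by inverse rank. Prokhorenkova et al. (2022) use their procedure in hyperbolic experiments. We study the version in which the edges are independent.

**Lower bounds.** Recent lower bounds for graph-based NNS concern Euclidean or spherical data (Diwan et al., 2024; Daliri et al., 2026; Lu, 2026). Quantities of order roughly $\exp(\sqrt{\log n})$ also appear in the augmentation of worst-case graphs (Fraigniaud et al., 2006; Fraigniaud & Giakkoupis, 2010). There, the base graph guarantees progress and the issue is the length of the route. Our bound concerns getting stuck, and it holds already for uniform data in the hyperbolic plane.

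**Hyperbolic random graphs.** We describe a point by a direction and a heavy-tailed weight. This idea comes from the theory of hyperbolic random graphs (Krioukov et al., 2010). Bringmann et al. (2017) use it to prove that greedy routing succeeds with constant probability on graphs whose degrees are proportional to the weights. The function $f_q$ below is, up to normalization, the reciprocal of their objective. In our graphs, all elements have the same expected out-degree.

## 3 Setup and Notation

The dataset $\mathcal D$ consists of $n$ independent uniform points in a ball $B(R)\subset\mathbb H^d$ of curvature $-1$. The distance is $\rho$, logarithms are natural, and "w.h.p." means with probability $1-o(1)$. Put
$$m=d-1,\qquad \Delta=m(R-R_*)=mR-\log n,\qquad \ell=\sqrt{\log n\log\log n}.$$
Throughout the paper, we assume
$$2\le d\ll\sqrt{\log n/\log\log n},\qquad R-R_*\gg\log\log n. \tag{1}$$
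Constant $d$ is allowed, and $R$ has no upper bound.

**Definition 1.** A *rank rule* is a non-increasing sequence $p_1,p_2,\ldots\in[0,1]$ with $p_j=1$ for $j\le\lceil\log^2n\rceil$. It may depend on $n$, $d$ and $R$. In the corresponding directed graph, each element links to its $j$-th nearest neighbor with probability $p_j$, and all links are independent given $\mathcal D$. The *degree* of the rule is $K=\sum_{j<n}p_j$.

Greedy search starts at a uniformly random $x_0\in\mathcal D$. From $x_i$, it moves to the out-neighbor $x_{i+1}$ closest to $q$, provided that this neighbor is closer than $x_i$. Otherwise, it stops. Time is the number of distance computations. The nearest neighbor of $q$ is denoted by $\bar x$.

A *uniform query* is a uniform point of $B(R)$, independent of $\mathcal D$. A *planted query* is a point of $B(R)$ within a constant distance $r\ge0$ of a uniformly random element, chosen independently of the other elements. Both are chosen without looking at the edges or at $x_0$.

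## 4 Complexity of Greedy Search Beyond the Critical Radius

### 4.1 Ranks in a large hyperbolic ball

Let $r_z$ be the distance from $z$ to the center, and let $\omega_z\in\mathbb S^m$ be its direction. Let $b_m$ be the volume of the unit ball in $\mathbb R^m$, and put $c_m=2b_m/\mathrm{Vol}(\mathbb S^m)\in[\frac1{m+1},1]$. Define
$$W_z=\Big(\frac{\sinh R}{\sinh r_z}\Big)^{m/2},\qquad V(x,z)=c_mn\,|\omega_x-\omega_z|^m,\qquad f_x(z)=\frac{V(x,z)}{W_z}.$$
We call $W_z\ge1$ the *weight* of $z$. Under (1), $f_x(z)$ approximates the rank of $z$ among the neighbors of $x$. Note that it does not depend on the weight of $x$. Let $\mu$ be $n$ times the uniform distribution on $B(R)$.

**Lemma 1.** *If $V=V(x,q)>0$ and $n$ is large, the image of $\mu$ under $z\mapsto(f_x(z),f_q(z))$ has density at most $2/V$.*

Thus, the neighbor lists of $x$ and $q$ overlap about as little as two independent orderings of $V$ items. The constant does not depend on $d$.

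### 4.2 Intuition behind the bounds

This section is informal. Let $G(t)$ be the expected number of edges from an element to its first $t$ neighbors, and suppose that the search is at $x$ with $V=V(x,q)$. About $G(V)$ edges compete for the next step. By Lemma 1, they have roughly equal chances, and the winner has rank about $V/G(V)$ with respect to $q$.

If the winning edge has rank below $V/K$ with respect to $x$, then its endpoint wins by being deep, and its direction is no better than that of $x$. Its own neighbors are then no better than those of $x$, so the search stops there with constant probability. Hence one step fails with probability at least about $G(V/K)/G(V)$.

The search must cross about $B=\log n/\log K$ scales. To survive them all, $G$ must grow by a factor of about $B$ per scale. This forces $K\ge B^{\Omega(B)}$, that is, $\log K=\Omega(\ell)$. For the inverse-rank rule, $G$ grows only logarithmically, so a typical step fails with constant probability.

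### 4.3 Main results

**Theorem 1.** *Assume (1), and consider any rank rule of degree $K\le\exp(\min\{\Delta/7,\ \ell/4\})$. For a uniform or planted query, w.h.p. greedy search stops at an element that is not among the $n^{1/5}$ nearest neighbors of $q$ and is at distance $\omega(1)$ from $q$.*

In particular, for planted queries, the search achieves no constant approximation factor. If $d\gg\log\log n$ and $M>1$ is constant, then $[M^d]\ge\log^2n$. Also, $d=o(\min\{\Delta,\ell\})$ by (1). This gives the following.

**Corollary 1.** *Assume (1) and $d\gg\log\log n$. For every constant $M>1$, greedy search on the $[M^d]$-NN graph fails w.h.p. The same holds for every rank rule of degree $2^{O(d)}$.*

So, in these dimensions, the bound on $R$ in Theorem 3 of Prokhorenkova et al. (2022) cannot be raised by any additive term $\gg\log\log n$. Next, we show that both terms in Theorem 1 have the right order.

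**Theorem 2.** *Assume (1), and let the query be uniform. W.h.p., greedy search finds the exact nearest neighbor in each of the following cases.*

*(a) The graph is the $k$-NN graph with $k=\min\{\lceil e^{5\Delta}\rceil,n-1\}$. The time is at most $e^{(5+o(1))\Delta}$.*

*(b) We have $\Delta\ge3\ell$ and $p_j=\min\{1,(e^{3\ell}/j)^{1-\gamma}\}$, where $\gamma=2\ell/\log n$. The degree and the time are at most $e^{(5+o(1))\ell}$.*

Since the first step alone computes $(1+o(1))K$ distances w.h.p., the two theorems determine the time as well as the degree.

**Corollary 2.** *Assume (1). Among rank rules that answer a uniform query exactly with probability at least $1/2$, the optimal degree and the optimal (w.h.p.) query time are both $\exp(\Theta(\min\{\Delta,\ell\}))$.*

The small correction $\gamma$ in Theorem 2(b) is necessary.

**Theorem 3.** *Assume (1). Let $p_j=1$ for $j\le k$ and $p_j=\min\{1,a/j\}$ for $j>k$, where $k\ge\log^2n$ is an integer and $a\ge0$. If $K\le e^{\Delta/7}$ and $K=n^{o(1/d)}$, then the conclusion of Theorem 1 holds.*

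Thus, for fixed $d$, fixed $\varepsilon>0$ and $R\ge(1+\varepsilon)R_*$, the inverse-rank rule needs degree $n^{\Omega(1)}$, while the rule of Theorem 2(b) has degree $n^{o(1)}$.

Finally, Prokhorenkova et al. (2022) also study threshold graphs, which join all pairs at distance at most $\rho^*$. These graphs are not rank-based, and a simpler argument applies to them.

**Proposition 1.** *Assume (1), let the query be uniform, and put $L=\min\{e^{\Delta/4},n^{1/(8m)}\}$. For every threshold $\rho^*=\rho^*(n)$, w.h.p. each path from $x_0$ to $\bar x$ has at least $L$ edges or contains a vertex of degree at least $L$.*

Hence a successful greedy or best-first search on a threshold graph takes time at least $L$. All proofs are given in Appendices A–E.

## 5 Conclusion

Under (1), we found the optimal cost of greedy search with a rank rule, up to a constant in the exponent. The known benefit of a growing radius ends close to $R_*$, and no rank rule restores it.

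Several questions remain. We have not determined the constant in the exponent, and we do not treat larger dimensions or the window $|R-R_*|=O(\log\log n)$. Theorems 1 and 3 do not cover best-first search, or graphs with hierarchies or pruning, such as HNSW. All our bounds are asymptotic.

## A Geometric Estimates

In all proofs, $n$ is large. Put $S=(\log n)^m$. By (1), $\log S=o(\min\{\Delta,\ell\})$, and $C^m\le S$ for every constant $C$. Call a point *light* if its weight is at most $w_*=e^{\Delta/3}$.

We have $V\le2^mn$, and $V^{1/m}$ satisfies the triangle inequality. Since $(1\pm1/\log n)^m\to1$,
$$V(x,z)\le V(x,q)/S\quad\Longrightarrow\quad V(z,q)=(1+o(1))V(x,q). \tag{2}$$
Since $W_y\ge1$, we also have
$$f_x(y)^{1/m}\le V(x,q)^{1/m}+f_q(y)^{1/m}. \tag{3}$$

### A.1 The distribution of weights

Let $\sigma$ be the uniform probability measure on $\mathbb S^m$, and let $\mu_0=n\,\sigma(d\omega)\,2W^{-3}dW$ on $\mathbb S^m\times(0,\infty)$. For $u=W^{-2}$, the radial volume element $\sinh^mr\,dr$ is proportional to $\tanh r\,du$. Light points satisfy $\sinh r\ge w_*^{-2/m}\sinh R\ge n^{1/m}/3\to\infty$. Therefore, uniformly,
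$$d\mu\le(1+o(1))\,d\mu_0\ \text{ everywhere},\qquad d\mu=(1+o(1))\,d\mu_0\ \text{ on light points}. \tag{4}$$

*Proof of Lemma 1.* By (4), it suffices to prove that $\mu_0\{f_x\le s,\ f_q\le t\}=st/V$ for all $s,t>0$. Integrating over $W$, we see that this measure equals
$$n\int\min\Big\{\frac{s}{V(x,\omega)},\frac{t}{V(q,\omega)}\Big\}^2\sigma(d\omega).$$
The inversion $\omega'=(\omega-\omega_q)/|\omega-\omega_q|^2$ maps the punctured sphere onto an $m$-plane and multiplies area by $|\omega-\omega_q|^{-2m}$. It also gives
$$v:=\frac{V(x,\omega)}{V(q,\omega)}=|\omega'-\omega_x'|^m\,|\omega_x-\omega_q|^m.$$
Lebesgue measure on the plane has image $b_mc_mn\,V^{-1}dv$. So the integral is
$$\frac{n}{\mathrm{Vol}(\mathbb S^m)(c_mn)^2}\cdot\frac{b_mc_mn}{V}\int_0^\infty\min\{s/v,t\}^2dv=\frac1{2V}\cdot2st.\qquad\square$$

### A.2 Caps and balls

A cap of chordal radius $s$ has $\sigma$-measure $\frac{c_m}2\int_0^smt^{m-1}(1-t^2/4)^{(m-2)/2}dt$. This is at most $c_ms^m$, and it equals $(1+o(1))c_ms^m/2$ for $s\le2/\log n$. Hence
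$$n\sigma\{V(x,\cdot)\le v\}\le v\ \text{ for all }v,\qquad n\sigma\{V(x,\cdot)\le v\}=(1+o(1))\,v/2\ \text{ for }v\le n/S. \tag{5}$$
Integrating the first bound and using (4), we get, for $t>0$ and $w\ge1$,
$$\mu\{f_x\le t,\ W\ge w\}\le3t/w. \tag{6}$$

The exact order of the neighbors of $x$ is given by the following increasing function of the distance:
$$F_x(z)=W_x\,c_mn\Big(\frac{2\cosh\rho(x,z)}{\sinh^2R}\Big)^{m/2}\le W_x\,e^{-\Delta}\big(18\cosh\rho(x,z)\big)^{m/2}. \tag{7}$$

**Lemma 2.** *We always have $f_x\le F_x$. Moreover, let $x$ be light.*

*(a) If $z$ is light, $t\ge1$ and $f_x(z)\le t$, then $F_x(z)\le t\,(1+t^{-2/m}/\log n)$.*

*(b) Uniformly for $2\le t\le n/S^2$, the sets $\{F_x\le t\}$ and $\{z\text{ light}:f_x(z)\le t\}$ have $\mu$-measure $(1+o(1))t$.*

*Proof.* The law of cosines reads $\cosh\rho(x,z)=\cosh(r_x-r_z)+\frac12\sinh r_x\sinh r_z|\omega_x-\omega_z|^2$. Thus
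$$F_x(z)^{2/m}-f_x(z)^{2/m}=(c_mn)^{2/m}\,\frac{2\cosh(r_x-r_z)}{\sinh r_x\sinh R}\ge0.$$
Light points satisfy $e^{R-r}\le\sinh R/\sinh r\le w_*^{2/m}$. For two such points, the difference is therefore at most
$$2(nw_*^2)^{2/m}/\sinh^2R\le18e^{-2\Delta/(3m)}\le\log^{-3}n.$$
Raising to the power $m/2$ gives (a).

By (4) and (5), $\mu\{f_x\le t,\ W\le S\}=(1+o(1))\int_1^StW^{-2}dW=(1+o(1))t$ for all $t\le n/S^2$. By (6), larger weights contribute at most $3t/S$. Together with (a), this gives (b). $\square$

## B Properties of Rank-based Graphs

In Appendices B and C.1, we fix a light query $q$, and all estimates are uniform in $q$. We write $y\prec x$ if $y$ is closer to $q$ than $x$ is. We mostly work in the *Poisson model* $\mathcal D=\Pi\cup\{x_0\}$, where $\Pi$ is a Poisson process of intensity $\mu$ and $x_0$ is an independent uniform point. Lemma 6 transfers the results back.

We use the Mecke formula (Last & Penrose, 2017, Theorem 4.1): for measurable $\Psi\ge0$,
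$$\mathbb E\sum_{y\in\Pi}\Psi(y,\Pi)=\int\mathbb E\,\Psi(y,\Pi\cup\{y\})\,\mu(dy).$$

### B.1 Edge probabilities

For real $t>0$, put $p(t)=p_{\lceil t\rceil}$ and $G(t)=\int_0^tp$. Then $G(t)/t$ is non-increasing, and $tp(t)\le G(t)\le K$ for $t\le n-1$. Define
$$\bar p(t)=p\big(\tfrac12\min\{t,n/S^2\}\big)\ \text{ for }t\le2^mn,\qquad\bar p(t)=0\ \text{ otherwise}.$$
This function is non-increasing, and $J:=\int_0^\infty\bar p\le2K+2^{m+1}S^2K\le KS^3$.

Call a dataset *regular* if, for each light element $x$, the probability of the edge $x\to y$ is

- at most $\bar p(f_x(y))$ for every element $y\neq x$, and
- at least $p(5f_x(y))$ for every light element $y\ne x$.

**Lemma 3.** *The process $\Pi$, with at most two fixed points added, is regular except with probability $\varepsilon_n=e^{-\Omega(\log^2n)}$. The same holds for $n$ independent uniform points.*

*Proof.* Let $k_0=\lceil\log^2n\rceil$. For light $x$, let $Z(t)$ count the other elements with $F_x\le t$. We use (6), Lemma 2(b) and the Chernoff bound. Except with probability $e^{-\Omega(k_0)}$, all integers $j\ge k_0$ satisfy $Z(j/4)\le j$, and those with $2j-2\le n/S^2$ satisfy $Z(2j-2)\ge j$.

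The first inequality shows that the rank of $y$ is at most $\max\{k_0,\lceil4F_x(y)\rceil\}$. For light $y$, this is at most $\max\{k_0,\lceil5f_x(y)\rceil\}$ by Lemma 2(a). The second shows that the rank is at least $j=\lceil\frac12\min\{f_x(y),n/S^2\}\rceil$ whenever $j>k_0$. As $p_{k_0}=1$, both required bounds follow.

We take a union bound over $x$ using the Mecke formula. For the last statement, condition on $|\Pi|=n$, which has probability $\Theta(n^{-1/2})$. $\square$

Put $\nu_x(U)=\int_U\bar p(f_x(y))\,\mu(dy)$.

**Lemma 4.** *Let $V=V(x,q)>0$ and $w\ge1$.*

*(a) For an interval $I$, we have $\nu_x\{f_q\in I\}\le2J|I|/V$.*

*(b) We have $\nu_x\{W\ge w\}\le3J/w$.*

*(c) If $2V/w\le n/S^2$, then $\nu_x\{f_q\le\varphi,\ W\ge w\}\le4\varphi\,G(V/w)/V$.*

*Proof.* Part (a) follows from Lemma 1. Since $\bar p$ is non-increasing, a bound on the distribution function of $f_x$ gives a bound on the integral of $\bar p(f_x)$. So (b) follows from (6). In (c), Lemma 1 and (6) bound this distribution function at $t$ by $(2\varphi/V)\min\{t,2V/w\}$. The integral is thus at most $(2\varphi/V)\int_0^{2V/w}p(t/2)\,dt$. $\square$

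### B.2 Inserting one element

**Lemma 5.** *Let $z\notin\mathcal D$, and let $N(x)$ and $N'(x)$ be the out-neighborhoods in the graphs on $\mathcal D$ and on $\mathcal D\cup\{z\}$. The graphs can be coupled, independently for different source vertices, so that every $x\in\mathcal D$ satisfies*
$$N'(x)\setminus\{z\}\subseteq N(x),\qquad\text{and}\qquad N'(x)=N(x)\ \text{ if }z\notin N'(x).$$

*Proof.* Let $s=|\mathcal D|-1$, and let $z$ receive rank $a$ in the list of $x$. For ranks below $a$, use the same coins in both graphs. For $a\le j\le s$, take Bernoulli variables $\xi_j$ and $\eta_j$ with
$$\mathbb E\xi_j=p_{j+1},\qquad(1-p_{j+1})(1-\mathbb E\eta_j)=1-p_j.$$
This is possible because $p_j\ge p_{j+1}$. Take one more variable $\zeta$ with mean $p_{s+1}$, and let all these variables be independent.

The element of old rank $j$ belongs to $N'(x)$ if $\xi_j=1$. It belongs to $N(x)$ if $\xi_j=1$ or $\eta_j=1$. Finally, $z\in N'(x)$ if $\zeta=1$ or some $\eta_j=1$. The last event is independent of the $\xi_j$, and its complement has probability $(1-p_{s+1})\prod_{j=a}^s(1-\mathbb E\eta_j)=1-p_a$. So both marginals are correct, and the two properties hold by construction. $\square$

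Under this coupling, the *old* search on $\mathcal D$ and the *new* search on $\mathcal D\cup\{z\}$ agree up to and including the first vertex $x_j$ with $z\in N'(x_j)$. If there is no such vertex, they agree completely.

**Lemma 6.** *Let $T\ge1$ and $TK\le n^{1/4}$. Consider the tuple $(\bar x,x_0,\ldots,x_T)$, with a special symbol for vertices after the search has stopped. Its laws in the Poisson model, for $n$ independent elements, and for $n-1$ independent elements are within $o(1)$ in total variation.*

*Proof.* Add an independent uniform element $z$ to $s\in[n/2,2n]$ independent elements. The out-edges of a vertex are independent of the route to it, so the first $T$ vertices of the new search have at most $3TK$ out-edges in expectation. All elements other than $x_0$ are exchangeable. Hence $z$ is the head of one of these edges with probability $O(TK/n)$. It is the nearest neighbor with probability $O(1/n)$. Otherwise, the two tuples coincide by Lemma 5. W.h.p., the size of the Poisson dataset is within $n^{2/3}$ of $n$, so the total error is $O(TKn^{-1/3})+o(1)$. $\square$

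The next lemma says that the history of the search does not make elements near the query more likely. Write $H_i=(x_0,\ldots,x_i)$. Expressions involving $x_i$ are zero if $x_i$ does not exist.

**Lemma 7.** *In the Poisson model, for every measurable $g\ge0$,*
$$\mathbb E\sum_{y\in\mathcal D:\ y\prec x_i}g(H_i,y)\le\mathbb E\int_{y\prec x_i}g(H_i,y)\,\mu(dy).$$

*Proof.* By the Mecke formula, the left side is $\int\mathbb E[g(H_i',y)\mathbf 1\{y\prec x_i'\}]\,\mu(dy)$, where primes refer to $\mathcal D\cup\{y\}$. If $y\prec x_i'$, then $y$ is not an out-neighbor of any of $x_0',\ldots,x_{i-1}'$, since the search always takes the closest one. Under the coupling of Lemma 5, this implies $H_i'=H_i$. $\square$

Given $\mathcal D$, the out-edges of $x_i$ are independent of the route to it. So Lemmas 3 and 7 have the following consequence. Let an event $\mathcal A$ and a set $U$ be determined by $H_i$, and let $x_i$ exist and be light on $\mathcal A$. Then
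$$\mathsf P(\mathcal A,\ x_{i+1}\text{ exists and lies in }U)\le\mathbb E\big[\mathbf 1_{\mathcal A}\,\nu_{x_i}\{y\in U:y\prec x_i\}\big]+\varepsilon_n. \tag{8}$$

## C Proofs of the Lower Bounds

### C.1 A bound for an arbitrary rule

Put
$$Q=\lceil KS^6\rceil,\qquad B=\Big\lfloor\frac{\log n}{6\log Q}\Big\rfloor,\qquad\theta_b=n^{3/4}Q^{-3b},\qquad h_b=\frac{G(\theta_{b+1})}{G(\theta_b)},\qquad h=\sum_{b=0}^{B-1}h_b.$$
Note that $\theta_B\ge n^{1/4}$ and $J\le Q/S^3$.

**Proposition 2.** *Assume (1) and $Q\le\min\{e^{\Delta/6},n^{1/(8m)}\}$. With probability at least $1-O(1/h)-o(1)$, the search makes fewer than $Q$ steps, and every visited vertex is light and has $F_q\ge n^{1/4}$. This holds in all three models of Lemma 6.*

*Proof.* By Lemma 6, it suffices to consider the Poisson model. Write $V_i=V(x_i,q)$ and $\varphi_i=F_q(x_i)$. Points of weight at most $Q^2$ are light. W.h.p., $V_0>n^{3/4}$ and $W_{x_0}\le Q^2$.

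**Step 1: the search cannot skip a scale.** Call an index $i<Q$ *active* if $x_i$ exists, $W_{x_i}\le Q^2$ and $\varphi_i\ge n^{1/4}$. By (8) and Lemma 4(a,b), the probability that some active $i$ is followed by a vertex with $W>Q^2$ or $f_q\le V_i/Q^2$ is at most $Q(5J/Q^2+\varepsilon_n)=o(1)$.

Let $\delta=\log^2n/Q$. Call an active $i$ *slow* if $x_{i+1}$ is light and $\varphi_{i+1}>(1-\delta)\varphi_i$. In this case,
$$(1-2\delta)\varphi_i<f_q(x_{i+1})\le\varphi_i.$$
Indeed, $t=(1-2\delta)\varphi_i\ge n^{1/4}/2$ satisfies $t^{-2/m}\le4/Q\le\delta$. So $f_q(x_{i+1})\le t$ would give $\varphi_{i+1}\le(1-\delta)\varphi_i$ by Lemma 2(a). The same lemma gives $\varphi_i\le2V_i$.

By (8) and Lemma 4(a), a given index is therefore slow with probability at most $8\delta J+\varepsilon_n=O(1/\log n)$. By Markov's inequality, w.h.p. there are fewer than $Q/2$ slow indices. Then not all $i<Q$ are active, since otherwise $\varphi_{Q-1}\le2^{m+1}n(1-\delta)^{Q/2-1}<1$.

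Let $\tau<Q$ be the first inactive index. If $x_\tau$ does not exist, the conclusion holds. Otherwise, outside the exceptional events above,
$$V_\tau\le\varphi_\tau Q^2<n^{1/4}Q^2\le\theta_{B-1},\qquad V_{i+1}\ge V_i/Q^2\ \text{ for all }i<\tau.$$
For $0\le b<B$, let $i(b)$ be the first index with $V_i\le\theta_b$. Let $\mathcal A_b$ be the event that $i(b)$ exists and
$$i(b)<Q,\qquad W_{x_{i(b)}}\le Q^2,\qquad V_{i(b)}\ge\theta_b/Q^2.$$
We have shown that the conclusion fails with probability at most $\mathsf P(\bigcap_b\mathcal A_b)+o(1)$. Thus, it suffices to prove
$$\sum_bh_b\,\mathsf P(\mathcal A_b)=O(1). \tag{9}$$
Put $w_b=48G(\theta_b)\le48K$. Split $\mathcal A_b$ into $\mathcal A_b^+$, where $W_{x_{i(b)}}>w_b/2$, and the remaining part $\mathcal A_b^-$. Below, we abbreviate $x=x_{i(b)}$, $V=V_{i(b)}$ and $w=w_b$.

**Step 2: a deep vertex is likely to be the last one.** On $\mathcal A_b^+$, Lemma 2(a) shows that every $y\prec x$ has $f_q(y)\le F_q(x)\le4V/w$. By Lemma 4(c), $\nu_x\{y\prec x\}\le16G(V)/w\le1/3$. Apply (8) for each value of $i(b)$. The probability that $\mathcal A_b^+$ holds and the search stops at $x$ is at least $\frac23\mathsf P(\mathcal A_b^+)-Q\varepsilon_n$. These events are disjoint for different $b$, because the intervals $[\theta_b/Q^2,\theta_b]$ are disjoint. Hence $\sum_b\mathsf P(\mathcal A_b^+)\le2$.

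**Step 3: otherwise, there is room for a deep vertex nearby.** On $\mathcal A_b^-$, define
$$U_b=\{z:\ w\le W_z\le2w,\ \ V(x,z)\le V/S\}.$$
Every $z\in U_b$ is light, and $V(z,q)=(1+o(1))V$ by (2). Thus $F_q(z)<2V/w\le F_q(x)$, and so $z\prec x$. Every $y\prec z$ has $f_q(y)\le2V/w$. By Lemma 4(c) and the monotonicity of $G(t)/t$,
$$\nu_x\{y\prec z\}+\nu_z\{y\prec z\}\le\frac{8G(V)}w+\frac{16G(V)}w\le\frac12. \tag{10}$$
By (4), (5) and the monotonicity of $p$,
$$\int_{U_b}p(5f_x(z))\,\mu(dz)\ge(1-o(1))\int_w^{2w}\frac{dW}{W^3}\int_0^{V/S}p\Big(\frac{5v}W\Big)dv\ge\frac{G(V/(Sw))}{11w}\ge\frac{h_b}{600}. \tag{11}$$
The last inequality uses $V/(Sw)\ge\theta_b/Q^3$.

**Step 4: inserting this vertex.** Fix $z\in B(R)$, and couple the searches on $\mathcal D$ and $\mathcal D\cup\{z\}$ by Lemma 5. Let $\mathcal C_b(z)$ be the event that

- the old search satisfies $\mathcal A_b^-$, and $z\in U_b$;
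- $z\in N'(x)$;
- no $y\prec z$ belongs to $N'(x)\cup N'(z)$.

On this event, the new search stops at $z$. To see this, let $j\le i(b)$ be the first index with $z\in N'(x_j)$. The new search reaches $x_j$. If $j<i(b)$, all other new out-neighbors of $x_j$ lie in $N(x_j)$. They are no closer than $x_{j+1}$, whereas $z\prec x_{j+1}$. If $j=i(b)$, then $z$ is the closest out-neighbor by the third condition. In both cases, the search moves to $z$, and it stops there by the third condition.

Now condition on $\mathcal D$ and on the old route up to $x$. This does not affect the coins of $x$ and $z$. If $\mathcal A_b^-$ holds, $z\in U_b$, and $\mathcal D\cup\{z\}$ is regular, then the conditional probability of $\mathcal C_b(z)$ is at least
$$p(5f_x(z))\Big(1-\sum_{y\in\mathcal D:\ y\prec z}\big[\bar p(f_x(y))+\bar p(f_z(y))\big]\Big).$$
This expression never exceeds $1$, so irregular datasets contribute an error of at most $\varepsilon_n$. Since $y\prec z$ implies $y\prec x$, we can apply Lemma 7 to the sum, for each value of $i(b)$. With (10), we obtain
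$$\mathsf P(\mathcal C_b(z))\ge\tfrac12\,\mathbb E\big[\mathbf 1\{\mathcal A_b^-,\ z\in U_b\}\,p(5f_x(z))\big]-\varepsilon_n.$$
The event $\mathcal C_b(z)$ forces $V(z,q)\in[\theta_b/(2Q^2),2\theta_b]$, so these events are disjoint for different $b$. The search has only one last vertex. Therefore, the Mecke formula and (11) give
$$1\ge\int\mathsf P(\text{the search on }\mathcal D\cup\{z\}\text{ stops at }z)\,\mu(dz)\ge\frac1{1200}\sum_bh_b\,\mathsf P(\mathcal A_b^-)-Bn\varepsilon_n.$$
Together with Step 2 and $h_b\le1$, this proves (9). $\square$

### C.2 Proofs of Theorems 1 and 3

In both theorems, the hypothesis of Proposition 2 holds, because $\log S=o(\min\{\Delta,\ell\})$ and $\ell=o(\log n/m)$. We first check that $h\to\infty$.

In Theorem 1, $B\ge(\frac23-o(1))\log n/\ell$, and so $(\log K)/B\le(\frac38+o(1))\log\log n$. The product of the $h_b$ is $G(\theta_B)/G(\theta_0)\ge1/K$. By the inequality of arithmetic and geometric means,
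$$h\ge BK^{-1/B}\ge(\log n)^{1/8-o(1)}.$$

In Theorem 3, $B\to\infty$ and $k,a\le K+1\le n^{1/8}$. Thus $p_j=a/j$ for $j>n^{1/8}$, which gives
$$G(n^{3/4})-G(n^{1/4})=(\tfrac12+o(1))\,a\log n,\qquad G(n^{1/4})\ge(\tfrac18-o(1))\,a\log n.$$
Hence each $h_b$ is at least $1/6$, and $h\ge B/6$.

**Uniform queries.** W.h.p., $W_q\le S^2$, so $q$ is light. By Proposition 2, w.h.p. the output has $F_q\ge n^{1/4}$. By Lemma 2(b), w.h.p. at least $n^{1/4}/2$ elements are closer to $q$. By (7), the distance from the output to $q$ tends to infinity.

**Planted queries.** Let $q$ be planted near the element $z$. W.h.p., $z\ne x_0$ and $W_z\le\log n$. Then $W_q\le e^{O(m)}W_z\le S^2$. By (7), $F_q(z)\le1$, and so $V(q,z)\le\log n$.

The other $n-1$ elements are independent of $(z,q)$, so Proposition 2 applies to the search on $\mathcal D\setminus\{z\}$. W.h.p., this search visits at most $Q$ vertices, all of them light and with $V(x_i,q)\ge n^{1/4}/2$. By (2), such vertices have $f_{x_i}(z)\ge n^{1/4}/(3\log n)$.

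Insert $z$ by Lemma 5. For a regular dataset, each such vertex links to $z$ with conditional probability at most $6Kn^{-1/4}\log n$. The sum of these probabilities is $o(1)$, since $QK\le n^{1/4}/S^6$. So w.h.p. the insertion does not change the search, and we conclude as for uniform queries. $\square$

## D Proof of Theorem 2

**Part (a).** For $t\ge2$, we have $\int_0^t\sinh^m=e^{mt+O(m)}$. Hence
$$n\,\mathrm{Vol}(B(t))/\mathrm{Vol}(B(R))=e^{mt-\Delta+O(m)}.$$
Put $s=(\Delta+3\log S)/m$, so that $2\le s\le R$. The quantity above is at least $\log^2n$ for $t=s$ and equals $e^{(4+o(1))\Delta}$ for $t=5s$. By the Chernoff and union bounds, w.h.p. every element links to all elements within distance $5s$.

For $x\in\mathcal D$, let $u_x$ be the point of the geodesic from $x$ to $q$ at distance $\min\{3s,\rho(x,q)\}$ from $x$. It lies in some ball of radius $s$ contained in $B(R)$. By a union bound, w.h.p. for every $x$ this ball contains an element $y\ne x$, and then $\rho(y,u_x)\le2s$.

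If $\rho(x,q)>3s$, then $y$ is an out-neighbor of $x$ with $\rho(y,q)\le\rho(x,q)-s$. Otherwise, $u_x=q$, so $\rho(\bar x,q)\le2s$, and $\bar x$ is either $x$ or its out-neighbor. The search therefore finds $\bar x$ in at most $2R/s+1\le\log n=e^{o(\Delta)}$ steps.

**Part (b).** Put $w=e^\ell\le w_*$, $k=w^3$, $A=\sqrt{\log n}$, $T=\lceil2\log n/\ell\rceil$ and $\lambda(t)=\min\{1,(k/t)^{1-\gamma}\}$. The function $t^{1-\gamma}\lambda(t)$ is non-decreasing, and $w^\gamma=\log^2n$. Therefore,
$$G(t)\le\frac{t\lambda(t)}\gamma,\qquad G(t/w)\le\frac{t\lambda(t)}{\gamma\log^2n}. \tag{12}$$
In particular, $K\le kn^\gamma/\gamma=e^{(5+o(1))\ell}$.

We show that w.h.p. the search reaches $\bar x$ within $T$ steps. The time bound then follows from Markov's inequality, as the first $T+1$ vertices have at most $(T+1)K$ out-edges in expectation. By Lemma 6, we may use the Poisson model with a fixed light $q$. W.h.p., all of the following hold:

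- the dataset is regular, and $W_{x_0}\le w$;
- for every $t\in[A,n/S^2]$, at least $t/2$ light elements have $f_q\le t$ (by Lemma 2(b) and the Chernoff bound, summed over integer $t$);
- every element with $f_q\le2A$ is light (by (6)).

Suppose that the search is at $x=x_i$, where $W_x\le w$ and $V=V(x,q)\ge k/S$. Put $\varphi=A/\lambda(V)$. Since $V\lambda(V)\ge k/S$, we have $A\le\varphi\le V/w^2\le n/S^2$.

There are at least $\varphi/2$ light elements $y$ with $f_q(y)\le\varphi$. Each satisfies $F_q(y)\le2\varphi<V/w\le F_q(x)$. By (3), each also satisfies $f_x(y)\le2V$, so it is an out-neighbor with probability at least $p(10V)\ge\lambda(V)/11$. Thus, except with conditional probability $e^{-A/22}$, the vertex $x_{i+1}$ exists and $f_q(x_{i+1})\le2\varphi$.

By Lemma 4(c) and (12),
$$\nu_x\{f_q\le2\varphi,\ W\ge w\}\le\frac{8\varphi\,G(V/w)}V\le\frac{8A}{\gamma\log^2n}\le\frac8{\log n}.$$
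So, by (8), the total probability of a failure or of a weight above $w$ in the first $T$ such steps is at most $T(e^{-A/22}+8/\log n+\varepsilon_n)=o(1)$. Otherwise, each such step gives $V(x_{i+1},q)\le2\varphi w\le2V/w$. Since $V(x_0,q)\le2^mn$, the search reaches a light $x_i$ with $V(x_i,q)<k/S$ for some $i<T$.

Finally, $f_q(\bar x)\le F_q(\bar x)\le2A$, so $\bar x$ is light. By (3), $f_{x_i}(\bar x)\le2^mk/S\le k/6$. By regularity, either $x_i=\bar x$ or the edge $x_i\to\bar x$ is present with probability one. $\square$

## E Threshold Graphs

*Proof of Proposition 1.* By (7), there is a number $\kappa$ such that $\rho(x,z)\le\rho^*$ if and only if $F_x(z)\le\kappa W_x$. W.h.p., $\bar x$ is the nearest element of $\mathcal D\setminus\{x_0\}$, which is independent of $x_0$. Hence $V(x_0,\bar x)\ge n/S$ w.h.p., by (5).

If $\kappa\le1/S$, then (4) and (6) bound the expected degree of $x_0$ by $3\kappa\,\mathbb EW_{x_0}=o(1)$. In this case, w.h.p. there is no path.

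Let $\kappa>1/S$. A point of weight $\max\{1,4L/\kappa\}\le4LS$ is light, so its neighborhood has $\mu$-measure at least $3L$ by Lemma 2(b). The same holds for all larger weights, since the volume of the intersection of two balls does not decrease when their centers approach each other. As $L\ge\log^2n$, w.h.p. every element with $\kappa W\ge4L$ has degree at least $L$.

An edge between two of the remaining elements satisfies $V(x,z)\le\kappa W_xW_z\le16L^2S$. By the triangle inequality for $V^{1/m}$, a path of such edges from $x_0$ to $\bar x$ has at least
$$\Big(\frac n{16L^2S^2}\Big)^{1/m}\ge n^{1/(2m)}\ge L$$
edges. $\square$
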